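\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\operatorname{conv}}

\title{\textbf{Saddle Layers}:\\The Black-Box Cost of Making Any Network Convex-Concave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that are convex in \(x\in\R^d\) and concave in \(y\in\R^d\) are usually obtained by restricting the architecture.
We leave the network unrestricted, and ask how many times it must be called to compute one value of a surrogate that is exactly convex-concave whatever the weights.
For smooth, strongly convex-concave targets with condition number \(\kappa\), we construct an explicit \emph{saddle layer} that makes \((Cd^3\kappa)^{4d}\log(1/\varepsilon)\) calls and has no trainable parameter.
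It turns a sufficiently small uniform error \(\varepsilon\) on a cube into an error \(Cd^2\kappa\,\varepsilon\) on the concentric cube of half the size.
For fixed \(d\) and \(\kappa\), the accuracy of unconstrained networks is thus inherited, target by target, at a logarithmic cost.
We then prove that the conditioning and the exponential dependence on \(d\) cannot be avoided.
For \(d\ge2\), every deterministic black-box layer needs \(\kappa^{cd}\) calls or parameter bits when \(\kappa\ge d^C\), and \(\varepsilon^{-cd}\) on Lipschitz convex-concave targets when \(\varepsilon\le d^{-C}\).
For \(d\ge4\), both bounds persist when the target is supplied twice, by a primitive guaranteed to be convex in \(x\) and by another guaranteed to be concave in \(y\).
\end{abstract}

\section{Introduction}

When the payoff of a problem
\[
\min_x\max_y f(x,y)
\]
is learned from data, two things are expected of the model. It should be as
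accurate as the best available network. It should also be convex in \(x\) and
concave in \(y\) for every value of its weights, so that the guarantees of
saddle-point algorithms do not depend on how training went. This article is
about whether the two requirements are compatible.

Existing models meet the second one by assembling special pieces. Input convex
networks constrain the signs of their weights, and their partially convex
variants do so in one group of variables \cite{Amos}. Disciplined saddle
programming combines atoms with known conic representations \cite{JN,DSP}. The
saddle networks of Warin \cite{Warin} add products of signed convex and concave
factors; they are proved to be universal in dimension one under a mixed Monge
condition. Ortiz \cite{Ortiz} uses values of finite games and proves their
uniform convergence for value maps of elasticity. One can also approximate the
partial conjugate of \(f\), which is jointly convex \cite[\S33]{Rockafellar}.

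Universality does not settle the first requirement, and neither does a rate
that is optimal in the worst case. A particular target may have a small
unconstrained network and no small constrained one. This happens for input
convex networks \cite{HertrichLoho}. The conclusion of \cite{Warin} asks for the
limits of structure-preserving learning, and suggests that convex primitives
followed by a simple transformation of their outputs should be enough. We
examine this suggestion for all transformations that use a network
approximating the target as a black box.

Such transformations are known in the theory of sublinear algorithms as local
filters \cite{ACCL,SaksSeshadhri}. On a grid of side \(n\) in dimension \(d\),
monotonicity and the Lipschitz property can be enforced with
\((\log n)^{O(d)}\) calls per value \cite{SaksSeshadhri,JhaRaskhodnikova}, and
the cost must be exponential in \(d\) \cite{SaksSeshadhri,AJMR}. Online filters
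for convex polygons and terrains are studied in \cite{ChazelleSeshadhri}. We
know of no such result for convex-concave functions. They turn out to behave
differently: a polylogarithmic cost is impossible in general, even in fixed
dimension.

We make three contributions. First, we construct a layer that makes any network
exactly convex-concave with a logarithmic number of calls. On smooth, strongly
convex-concave targets it preserves the uniform error in the interior of the
domain, up to a factor depending on the dimension \(d\) and the condition number
\(\kappa\). Second, we show that its cost \(\kappa^{O(d)}\) is optimal up to the
constant in the exponent when \(d\ge2\) and \(\kappa\ge d^C\), and that the
logarithm is needed up to a factor \(\log\log(1/\varepsilon)\) by layers without
parameters. For Lipschitz targets, \(d\ge2\) and \(\varepsilon\le d^{-C}\), no
layer improves on tabulation by more than a constant in the exponent. Third, we
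show that for \(d\ge4\) partially convex primitives do not remove these two
exponential bounds. Separate guarantees of convexity in \(x\) and of concavity
in \(y\) are expensive to merge.

The construction glues smoothings at different scales, in the manner of Whitney
\cite{Whitney}. The lower bounds start from the observation, standard for
filters \cite{BGJJRW,AJMR}, that two evaluations which could contradict each
other must share a call. We combine it with convex-concave functions built on
point--line incidences, with the heavy-query argument of
\cite{ImpagliazzoRudich}, and with an encoding argument in the style of
\cite{GennaroTrevisan}. The article is theoretical and reports no experiments.

\section{Theory: The Cost of Saddle Structure}

We write \(z=(x,y)\in\R^d\times\R^d\) and
\[
\Omega=[-1,1]^{2d},\qquad \Omega'=[-2,2]^{2d},\qquad
Q(x,y)=\tfrac12\bigl(|x|^2-|y|^2\bigr).
\]
The norm \(|\cdot|\) is Euclidean, \(\|\cdot\|_\Omega\) is the uniform norm on
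\(\Omega\), and matrices carry the operator norm. The letters \(c,C\) denote
positive absolute constants, which may change from line to line.

A function \(f\) is \emph{\(\gamma\)-saddle} if \(f-\gamma Q\) is convex-concave.
We consider two classes of targets on \(\Omega'\):
\begin{itemize}
\item \(\mathcal F_\kappa\), the \(1\)-saddle functions with a \(\kappa\)-Lipschitz gradient;
\item \(\mathcal L\), the \(1\)-Lipschitz convex-concave functions.
\end{itemize}
Up to a positive factor, \(\mathcal F_\kappa\) is the usual class of smooth,
strongly convex-concave functions with condition number at most \(\kappa\).

\begin{definition}\label{def:layer}
A \emph{saddle layer with \(q\) calls} is a deterministic procedure \(\Lambda\)
which, given \(z\in\Omega\), evaluates a function \(g:\Omega'\to\R\) at no more
than \(q\) points, possibly chosen adaptively, and returns a number
\(\Lambda g(z)\). The function \(\Lambda g\) must be convex-concave on \(\Omega\)
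for every \(g\).
\end{definition}

\subsection*{Well-conditioned targets}

\begin{theorem}[Saddle layer with logarithmic cost]\label{thm:upper}
Let \(d\ge1\), \(\kappa\ge1\), and let \(J\ge0\) be an integer. The procedure
\(\Lambda\) of Section~\ref{sec:arch} is a saddle layer with at most
\((Cd^3\kappa)^{4d}(J+1)\) calls. Moreover:
\begin{enumerate}
\item for every \(g\), the function \(\Lambda g\) is of class \(C^2\) and
\(\frac18\)-saddle on \(\Omega\), and its Hessian has norm at most \(Cd^2\kappa\);
\item if \(f\in\mathcal F_\kappa\) and
\(\|g-f\|_{\Omega'}\le\varepsilon\le(Cd^3\kappa)^{-3}\), then
\[
\|\Lambda g-f\|_\Omega\le Cd^2\kappa\,\bigl(\varepsilon+4^{-J}\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}[Transfer of approximation rates]\label{cor:transfer}
Fix \(d\) and \(\kappa\), and let \(0<\varepsilon\le(Cd^3\kappa)^{-3}\). Let
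\((g_\omega)_\omega\) be any family of networks, each evaluated in \(T\ge1\)
operations. There is a family \((\widetilde g_\omega)_\omega\) with the same
weights, evaluated in \(O_{d,\kappa}(T\log(1/\varepsilon))\) operations, such
that every \(\widetilde g_\omega\) is \(\frac18\)-saddle on \(\Omega\) and, for
all \(\omega\) and \(f\in\mathcal F_\kappa\),
\[
\|g_\omega-f\|_{\Omega'}\le\varepsilon
\quad\Longrightarrow\quad
\|\widetilde g_\omega-f\|_\Omega\le Cd^2\kappa\,\varepsilon .
\]
In that case the saddle point of \(\widetilde g_\omega\) on \(\Omega\) has duality
gap at most \(2Cd^2\kappa\,\varepsilon\) for \(f\).
\end{corollary}
\begin{proof}
Take \(\widetilde g_\omega=\Lambda g_\omega\) with
\(J=\lceil\log_4(1/\varepsilon)\rceil\). The operations are listed and counted in
Section~\ref{sec:arch}. A uniform perturbation changes a duality gap by at most
twice its size.
\end{proof}

\begin{remark}
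The corollary holds for each target separately and needs no Monge condition.
Any regularity or compositional structure exploited by the unconstrained network
is therefore retained. For example, a \(C^k\) function on \(\Omega'\) is within
\(\varepsilon\) of a ReLU network with
\(O(\varepsilon^{-2d/k}\log(1/\varepsilon))\) weights
\cite[Theorem~1]{Yarotsky}. On \(\mathcal F_\kappa\cap C^k\), the same order of
weights suffices for a model that is convex-concave by construction.
\end{remark}

\subsection*{Lower bounds}

For the lower bounds we give the layer two further resources.

\begin{definition}\label{def:two}
A \emph{layer with two primitives} is a procedure as in
Definition~\ref{def:layer} that distributes its \(q\) calls between two
continuous functions \(A,B:\Omega'\to\R\). Its output must be convex-concave
only when \(A\) is convex in \(x\) and \(B\) is concave in \(y\).

A layer of either kind has \emph{\(p\) parameter bits} if it depends on some
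\(\theta\in\{0,1\}^p\) and meets its requirement for every \(\theta\). It
\emph{reproduces} a class within \(\varepsilon\) if, for each \(f\) in the class,
some \(\theta\) brings the output within \(\varepsilon\) of \(f\) on \(\Omega\)
when all calls are answered by \(f\) itself.
\end{definition}

Here \(A\) and \(-B\) stand for partially input convex networks, and \(\theta\)
for trainable weights of the layer, chosen with full knowledge of the target.
Computation between calls is free.

\begin{theorem}[Cost of any black-box layer]\label{thm:lower}
Consider a saddle layer in dimension \(d\ge2\), or a layer with two primitives in
dimension \(d\ge4\), with \(q\) calls and \(p\) parameter bits.
\begin{enumerate}
\item If \(\kappa\ge d^C\) and the layer reproduces \(\mathcal F_\kappa\) within
\(1\), then \(q+p\ge\kappa^{cd}\).
\item If \(0<\varepsilon\le d^{-C}\) and the layer reproduces \(\mathcal L\) within
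\(\varepsilon\), then \(q+p\ge\varepsilon^{-cd}\).
\end{enumerate}
\end{theorem}

\begin{theorem}[The logarithm is nearly optimal]\label{thm:log}
Let \(d\ge1\) and \(0<\varepsilon\le c\). A saddle layer without parameters that
reproduces \(\mathcal F_3\) within \(\varepsilon\) makes at least
\(c\log(1/\varepsilon)/\log\log(1/\varepsilon)\) calls.
\end{theorem}
\begin{proof}[Proofs]
See Appendices~\ref{app:lower} and~\ref{app:log}.
\end{proof}

\begin{remark}
Both exponents in Theorem~\ref{thm:lower} have the right order. For \(d\ge2\)
and \(\kappa\ge d^C\), Theorem~\ref{thm:upper} reproduces \(\mathcal F_\kappa\)
within \(1\) with at most \(\kappa^{5d}\) calls. For \(\mathcal L\), one can read
\(g\) on an \(\varepsilon/2\)-net of \(\Omega\), and return a member of
\(\mathcal L\) with these values if there is one and zero otherwise. This
tabulation takes at most \(\varepsilon^{-3d}\) calls when \(\varepsilon\le d^{-C}\).
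\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} concerns black-box access to the target. It does not
cover methods that inspect the weights of a network, or primitives trained to
represent another function, such as the partial conjugate of \(f\).
\end{remark}

\section{Saddle Layer Architecture}\label{sec:arch}

The layer smooths \(g\) at \(J+1\) scales and tests each smoothing locally. Near
a failed test it falls back to a coarser scale, slowly enough that the
transition uses only part of the available curvature. A test influences only a
neighborhood proportional to its own scale, which is why few calls are needed.

Put \(D=2d\), \(M=16\kappa D\) and \(N=\lceil C_0\kappa D^3\rceil\), where \(C_0\)
is a large absolute constant. Level \(j\in\{0,\dots,J\}\) has three lengths and a
grid:
\[
r_j=\frac{2^{-j}}{10},\qquad s_j=\frac{r_j}{N},\qquad h_j=\frac{s_j}{N},
\qquad G_j=h_j\Z^D .
\]
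Let \(\beta\) be the centered cubic B-spline. It is even, nonnegative, of class
\(C^2\) and supported in \([-2,2]\). Its integral and the sum of its integer
translates are equal to \(1\).

\subsection*{Architecture: smoothings, scores and gates}

\paragraph{Smoothings.}
Let \(I_jg\) be the multilinear interpolant of \(g\) on \(G_j\), and set
\[
u_j=K_j*I_jg,\qquad K_j(z)=\prod_{i=1}^D s_j^{-1}\beta(z_i/s_j).
\]
Thus \(u_j(z)\) is a combination of the values \(g(a)\) with \(a\in G_j\) and
\(|a-z|_\infty\le2s_j+h_j\), with piecewise polynomial coefficients. The map
\(g\mapsto u_j\) leaves affine functions unchanged.

\paragraph{Scores.}
For \(a\in G_j\), let \(\ell_{j,a}\) be the affine function that agrees with \(g\)
at \(a\) and at the \(D\) points obtained by adding \(s_j\) to one coordinate of
\(a\). Define
\begin{align*}
\rho_j(a)&=\frac1{Ms_j^2}\max\bigl\{|g(a')-\ell_{j,a}(a')|:\ a'\in G_j,\ |a'-a|_\infty\le5s_j\bigr\},\\
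\lambda_j(a)&=\min\bigl\{\lambda_{\min}(\nabla_x^2u_j(a)),\ \lambda_{\min}(-\nabla_y^2u_j(a))\bigr\},\\
e_j(a)&=\max\bigl\{0,\ 2\rho_j(a)-2,\ 6-8\lambda_j(a)\bigr\}.
\end{align*}
The score \(e_j(a)\) is zero when \(\rho_j(a)\le1\) and \(\lambda_j(a)\ge\frac34\).
A score below \(2\) implies \(\rho_j(a)<2\) and \(\lambda_j(a)>\frac12\).

\paragraph{Gates.}
Scores are pooled at the nodes \(b\in r_j\Z^D\). At level zero, \(E_0(b)\) is the
maximum of \(e_0(a)\) over \(|a|_\infty\le\frac32\), independently of \(b\). For
\(j\ge1\),
\begin{equation}\label{eq:pool}
E_j(b)=\max\Bigl\{\max_{\substack{a\in G_j\\|a-b|_\infty\le3r_j}}e_j(a),\quad
2\max_{\substack{b'\in r_{j-1}\Z^D\\|b'-b|_\infty\le6r_j}}E_{j-1}(b')\Bigr\}.
\end{equation}
The gate of level \(j\) is
\[
\pi_j(z)=\sum_{b\in r_j\Z^D}\min\bigl\{1,(2-E_j(b))_+\bigr\}
\prod_{i=1}^D\beta\Bigl(\frac{z_i-b_i}{r_j}\Bigr)\in[0,1].
\]
In particular \(\pi_0\) is constant.

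\paragraph{Output.}
The layer returns
\begin{equation}\label{eq:layer}
\Lambda g=Q+\pi_0\,(u_0-Q)+\sum_{j=1}^J\pi_j\,(u_j-u_{j-1}).
\end{equation}
This is a continuous function of the values of \(g\) that are read.

\subsection*{Cost of one evaluation}

Fix \(z\in\Omega\). The gate \(\pi_j(z)\) uses \(E_j(b)\) only for
\(|b-z|_\infty\le2r_j\). If \(E_j\) is needed only within distance \(6r_j\) of
\(z\), then by \eqref{eq:pool} \(E_{j-1}\) is needed only within
\(12r_j=6r_{j-1}\). By downward induction this holds at every level. Level
\(j\ge1\) therefore reads \(g\) only at nodes of \(G_j\) within
\(9r_j+5s_j\le10r_j\) of \(z\). These lie in \(\Omega'\), and there are at most
\((20N^2+1)^D\) of them. Level zero reads at most \((40N^2+1)^D\) nodes of
\(\Omega'\). The total is at most
\[
(J+1)(41N^2)^D\le(Cd^3\kappa)^{4d}(J+1).
\]
The calls are nonadaptive and can be made in one batch. The remaining work
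consists of \((Cd\kappa)^{Cd}(J+1)\) arithmetic operations, integer parts, maxima
and smallest eigenvalues of \(d\times d\) matrices.

\section{Conclusion and perspectives}

For well-conditioned targets in fixed dimension, convex-concave structure does
not require a special network. It can be imposed afterwards, for all weights,
at a logarithmic cost and with a constant loss in interior accuracy. For badly
conditioned targets, and in high dimension already when \(\kappa\) is polynomial
in \(d\), no black-box transformation does this cheaply. Separate guarantees in
\(x\) and in \(y\) do not help once \(d\ge4\).

Several questions remain. We do not know whether Lipschitz targets in dimension
\(d=1\) admit a layer with polylogarithmic cost. The constants in the exponents
of Theorems~\ref{thm:upper} and~\ref{thm:lower} are far apart. Finally, our
bounds concern the uniform error, and a layer that is accurate only in mean
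square might cost much less in high dimension.

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The calls were counted in Section~\ref{sec:arch}. We say that a \(C^2\) function
\(u\) is \(\gamma\)-saddle at \(z\) if \(\nabla_x^2u(z)\succeq\gamma I\) and
\(\nabla_y^2u(z)\preceq-\gamma I\). By the product form of \(K_j\) and of the
splines in \(\pi_j\),
\begin{equation}\label{eq:kernels}
\|\partial^\alpha K_j\|_{L^1}\le Cs_j^{-|\alpha|}\quad(|\alpha|\le3),
\qquad
|\partial^\alpha\pi_j|\le Cr_j^{-|\alpha|}\quad(|\alpha|\le2),
\end{equation}
with \(C\) independent of \(D\). The functions \(u_j\) are of class \(C^3\), so
\(\Lambda g\) is of class \(C^2\). We bound the norm of a \(D\times D\) matrix by
\(D\) times its largest entry in absolute value.

\begin{proof}
\textbf{Step 1: what a small score certifies.}

Let \(g\) be arbitrary, let \(e_j(a)<2\), and let \(|z-a|_\infty\le h_j\). Take
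\(i=j\), or \(i=j-1\) if \(j\ge1\). The nodes used by \(u_i(z)\) belong to \(G_j\)
and lie within \(4s_j+3h_j\le5s_j\) of \(a\). At these nodes
\(|g-\ell_{j,a}|\le2Ms_j^2\). Since
\(u_i-\ell_{j,a}=K_i*I_i(g-\ell_{j,a})\), \eqref{eq:kernels} gives
\begin{equation}\label{eq:cert}
|\partial^\alpha(u_i-\ell_{j,a})(z)|\le CMs_j^{2-|\alpha|},\qquad|\alpha|\le3 .
\end{equation}
Using the third derivatives along the segment from \(a\) to \(z\), we get
\[
\|\nabla^2u_j(z)-\nabla^2u_j(a)\|\le CD^2M/N\le\tfrac14
\]
for \(C_0\) large. As \(\lambda_j(a)>\frac12\), the function \(u_j\) is
\(\frac14\)-saddle at \(z\).

\medskip
\textbf{Step 2: only one gate varies near a given point.}

Fix \(z\in\Omega\). Call level \(j\) \emph{active} if \(E_j(b)<2\) for some node
\(b\) with \(|b-z|_\infty\le2r_j\). If \(j\) is not active, then \(\pi_j=0\) near
\(z\). If it is active, the node of \(G_j\) nearest to \(z\) has a score below
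\(2\), so Step~1 applies.

Suppose that \(j\ge1\) is active, with \(b\) as above. Every node \(b'\) of level
\(j-1\) with \(|b'-z|_\infty\le2r_{j-1}\) lies within \(6r_j\) of \(b\). By
\eqref{eq:pool}, \(E_{j-1}(b')<1\). Hence \(j-1\) is active and \(\pi_{j-1}=1\)
near \(z\). If \(j\) is the largest active level, the sum \eqref{eq:layer}
therefore telescopes near \(z\) to
\[
\Lambda g=(1-\pi_j)u_{j-1}+\pi_ju_j,\qquad\text{where }u_{-1}:=Q .
\]
If no level is active, \(\Lambda g=Q\) near \(z\).

\medskip
\textbf{Step 3: curvature.}

If \(j=0\), then \(\pi_0\) is constant and \(\Lambda g\) is \(\frac14\)-saddle at
\(z\) by Step~1. If \(j\ge1\), put \(v=u_j-u_{j-1}\). Then
\[
\nabla^2\Lambda g=\bigl[(1-\pi_j)\nabla^2u_{j-1}+\pi_j\nabla^2u_j\bigr]
+\bigl[\nabla\pi_j\nabla v^\top+\nabla v\nabla\pi_j^\top+v\nabla^2\pi_j\bigr].
\]
Levels \(j-1\) and \(j\) are both active, so \(u_{j-1}\) and \(u_j\) are
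\(\frac14\)-saddle at \(z\). By \eqref{eq:kernels} and \eqref{eq:cert}, the second
bracket has norm at most
\[
CDM\Bigl(\frac{s_j}{r_j}+\frac{s_j^2}{r_j^2}\Bigr)\le\frac{CDM}{N}\le\frac18 .
\]
Thus \(\Lambda g\) is \(\frac18\)-saddle at \(z\). By \eqref{eq:cert}, in all cases
\(\|\nabla^2\Lambda g(z)\|\le CDM\). This proves the first assertion.

\medskip
\textbf{Step 4: an accurate network passes the tests.}

Let \(f\in\mathcal F_\kappa\) and \(\|g-f\|_{\Omega'}\le\varepsilon\). Consider a
level with
\begin{equation}\label{eq:good}
C_1D\varepsilon\le s_j^2,
\end{equation}
where \(C_1\ge12\) is a large absolute constant, chosen before \(C_0\).
Multilinear interpolation at a point is an average over the corners of its cell,
with that point as barycenter. Taylor's formula therefore gives
\(|I_jg-f|\le\varepsilon+\kappa Dh_j^2/8\). By \eqref{eq:kernels},
\[
\|\nabla^2(u_j-K_j*f)\|\le CD\,\frac{\varepsilon+\kappa Dh_j^2}{s_j^2}
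\le\frac C{C_1}+\frac{C\kappa D^2}{N^2}\le\frac14 .
\]
Since \(K_j\) is a probability density, \(K_j*f\) is \(1\)-saddle. Hence
\(\lambda_j(a)\ge\frac34\) at every tested node \(a\).

Let \(P\) be the tangent plane of \(f\) at \(a\). For \(|a'-a|_\infty\le5s_j\),
\[
|g-P|(a')\le\varepsilon+\tfrac{25}2\kappa Ds_j^2,
\qquad
|\ell_{j,a}-P|(a')\le\varepsilon+5D\bigl(2\varepsilon+\tfrac12\kappa s_j^2\bigr).
\]
The sum of these bounds is at most \(12D\varepsilon+15\kappa Ds_j^2\le Ms_j^2\).
So \(\rho_j(a)\le1\) and \(e_j(a)=0\). Finally, \(K_j\) is even and has second
moment \(Ds_j^2/3\), which gives
\begin{equation}\label{eq:smootherr}
\|u_j-f\|_\Omega\le\varepsilon+\tfrac18\kappa Dh_j^2+\tfrac16\kappa Ds_j^2\le\kappa Ds_j^2 .
\end{equation}

\medskip
\textbf{Step 5: conclusion.}

For a suitable constant in the hypothesis on \(\varepsilon\), we have
\(\varepsilon\le N^{-3}\). Since \(s_0=1/(10N)\) and \(N\ge100C_1D\), level zero
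satisfies \eqref{eq:good}. Let \(i\le J\) be the last level that does. By Step~4,
\(\pi_0=\dots=\pi_i=1\) on \(\Omega\), and so
\[
\Lambda g=u_i+\sum_{j>i}\pi_j(u_j-u_{j-1}).
\]
A term of the sum is nonzero only where its level is active, and it is then at
most \(CMs_j^2\) in absolute value by \eqref{eq:cert}. Together with
\eqref{eq:smootherr}, this gives \(\|\Lambda g-f\|_\Omega\le CMs_i^2\). Either
\(i=J\) and \(s_i^2\le4^{-J}\), or \(s_i^2=4s_{i+1}^2\le4C_1D\varepsilon\). The
second assertion follows.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The hard targets are nearly affine in \(x\) on sets indexed by lines, and nearly
affine in \(y\) on sets indexed by points. Two such sets touch when the point
lies on the line. Raising the function on the first set then forces it up at the
point of contact. A layer with few calls cannot coordinate all these contacts.

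Throughout, \(n\ge d^{C_2}\) is an integer, where the absolute constant \(C_2\) is
large enough for the inequalities below. Put
\[
m=\max\bigl\{1,\lfloor(d+1)/5\rfloor\bigr\}\ge d/8,\qquad
\Delta=n^m,\qquad R=n^6,\qquad \delta=\frac1{400(d+1)} .
\]

\subsection{Incidence lemma}

We use a polynomial version of the grid of Elekes \cite{Elekes}.

\begin{lemma}\label{lem:incidence}
There are a finite set \(V\) of \emph{points} and a family of \(L\) subsets of
\(V\), called \emph{lines}, with the following properties.
\begin{enumerate}
\item \(\Delta^4\le L\le\Delta^7\) and \(|V|\le4^mL\).
\item Each line has \(\Delta\) points, each point lies on at least one and at most
\(\Delta\) lines, and two distinct points lie on at most one line.
\item There are numbers \(\alpha_v,\gamma_w\) and vectors
\(x_v,y_w\in\R^{5m-1}\) of norm at most \(R\), indexed by the points \(v\) and the
lines \(w\), such that
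\[
S(v,w):=\alpha_v+\gamma_w-\langle x_v,y_w\rangle
\]
is zero if \(v\in w\) and at least \(1\) otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(a\) and \(s\) range over the polynomials of degree less than \(m\) with
coefficients in \(\{0,\dots,n-1\}\). Let \(e\) range over those of degree less
than \(2m-1\) with coefficients in \(\{0,\dots,n^3-1\}\). The line \(w=(s,e)\)
consists of the pairs \((a,sa+e)\), and \(V\) is the union of the lines.

There are \(L=n^{7m-3}\) lines. The coefficients of \(sa+e\) lie in \([0,2n^3)\),
so \(|V|\le4^mL\). A line through a given point is determined by its slope \(s\).
Two distinct points \((a,b),(a',b')\) of a line satisfy \(a\ne a'\) and
\(s(a-a')=b-b'\). This determines \(s\), because integer polynomials form an
integral domain.

For \(v=(a,b)\), set \(S(v,w)=|b-sa-e|^2\), using the Euclidean norm of the
coefficients. This is an integer, and it vanishes exactly when \(v\in w\). With
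\(\varrho_l(a)=\sum_ia_ia_{i+l}\), we have
\begin{align*}
S(v,w)={}&|b|^2+|e|^2-2\sum_{l=0}^{2m-2}b_le_l
-2\sum_{i=0}^{m-1}\Bigl(\sum_ja_jb_{i+j}\Bigr)s_i
+2\sum_{j=0}^{m-1}a_j\Bigl(\sum_is_ie_{i+j}\Bigr)\\
&+\varrho_0(a)\varrho_0(s)+2\sum_{l=1}^{m-1}\varrho_l(a)\varrho_l(s).
\end{align*}
Besides \(\alpha_v=|b|^2\) and \(\gamma_w=|e|^2\), there are \(5m-1\) products of a
function of \(v\) and a function of \(w\). Each factor is at most \(Cmn^4\) in
absolute value, so the resulting vectors have norm at most \(R\).
\end{proof}

Let \(k=\lfloor L\Delta^{-3/2}\rfloor\). A set \(\sigma\) of \(k\) lines is
\emph{sparse} if no point lies on \(20\) of them. For a uniformly random set of
\(k\) lines, this fails with probability at most
\(|V|(\Delta k/L)^{20}\le\Delta^{8}\Delta^{-10}\). Hence there are at least
\(\frac12\binom Lk\) sparse sets.

\subsection{Hard targets}

A saddle layer is a layer with two primitives that never calls \(B\). So it is
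enough to treat two primitives for \(d\ge4\), and saddle layers for
\(d\in\{2,3\}\). In the first case, the \emph{site} of a call to \(A\) at
\((x,y)\) is the slice \(\R^d\times\{y\}\), and the site of a call to \(B\) is
\(\{x\}\times\R^d\). In the second case, the site of a call is the point itself.

\begin{lemma}\label{lem:hard}
There are vectors \(\xi_v,\zeta_w\in\R^d\) of norm at most \(R\), affine functions
\(\mu_w,\nu_v\) on \(\R^d\), and for each sparse \(\sigma\) a convex-concave
function \(F_\sigma\) on \(\R^{2d}\), such that:
\begin{enumerate}
\item \(\nabla F_\sigma\) is \(CR^3\)-Lipschitz, and \(|\nabla F_\sigma|\le CR^4\) on \(R\Omega'\);
\item \(\mu_w(\xi_v)=\nu_v(\zeta_w)+\delta\) whenever \(v\in w\);
\item if \(w\in\sigma\), then \(|F_\sigma(\cdot,\zeta_w)-\mu_w|\le C/R\) on \(\conv\{\xi_v:v\in w\}\);
\item if \(v\) is on no line of \(\sigma\), then \(|F_\sigma(\xi_v,\cdot)-\nu_v|\le C/R\) on \(\conv\{\zeta_w:w\ni v\}\);
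\item as \(\sigma\) varies, \(F_\sigma\) has at most \(\Delta^{Cd}\) different restrictions to any given site.
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(\tau=R^{-3}\), and write
\(\widehat G(x)=\min_{x'}\{G(x')+|x-x'|^2/(2\tau)\}\) for the Moreau envelope of a
convex function \(G\). It is convex and has a \(1/\tau\)-Lipschitz gradient. The
operation preserves order and commutes with the addition of constants. If \(G\) is
\(R\)-Lipschitz, then so is \(\widehat G\), and
\begin{equation}\label{eq:moreau}
0\le G-\widehat G\le\tau R^2/2=1/(2R).
\end{equation}
We also use the following consequence of the optimality condition at the
minimizer and of Carath\'eodory's theorem.
\begin{itemize}
\item[\((*)\)] If \(G\) is a maximum of finitely many affine functions on
\(\R^{l}\), then for each \(x\) there are at most \(l+1\) of them whose maximum
\(G_0\) satisfies \(\widehat G_0(x)=\widehat G(x)\).
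\end{itemize}
Define \(\ell_w(x)=\langle x,y_w\rangle-\gamma_w\) and
\(\ell^*_v(y)=\langle x_v,y\rangle-\alpha_v\), so that
\[
\ell_w(x_v)=\alpha_v-S(v,w),\qquad \ell_v^*(y_w)=\gamma_w-S(v,w).
\]

\textbf{Step 1: construction for \(d\ge4\).}

Here \(5m-1\le d\), and we pad \(x_v,y_w\) with zeros. Let \(\eta=\frac1{20}\). Let
\(T\) range over the sets of \(20\) lines with no point common to all of them.
Define the \(R\)-Lipschitz convex functions
\begin{align*}
U&=\max\Bigl\{\max_w\ell_w,\ \max_T\Bigl(\eta+\frac1{20}\sum_{w\in T}\ell_w\Bigr)\Bigr\},
& U_w&=\max\{U,\ell_w+\eta\},\\
Z&=\max_v\ell^*_v,
& Z_w&=\max_v\bigl(\ell_v^*-\eta\mathbf 1_{v\in w}\bigr).
\end{align*}
The functions \(\phi_w=(\widehat U_w-\widehat U)/\eta\) and
\(\psi_w=(\widehat Z-\widehat Z_w)/\eta\) take values in \([0,1]\). Set
\[
F_\sigma(x,y)=\widehat U(x)-\widehat Z(y)+\delta\sum_{w\in\sigma}\phi_w(x)\psi_w(y).
\]

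\medskip
\textbf{Step 2: few lines affect a given slice.}

Fix \(x\), and let \(\bar x\) be the minimizer defining \(\widehat U(x)\). If
\(\phi_w(x)>0\), then \(\ell_w(\bar x)+\eta>U(\bar x)\). Any \(20\) lines of a sparse
set form an admissible \(T\), and averaging this inequality over them would
contradict the definition of \(U\). So \(\phi_w(x)>0\) for at most \(19\) lines of
\(\sigma\).

Fix \(y\), and apply \((*)\) to \(Z\). This selects at most \(d+1\) points, with
maximum \(Z_0\). If \(w\) contains none of them, then \(Z_0\le Z_w\le Z\), and hence
\(\psi_w(y)=0\). So \(\psi_w(y)>0\) for at most \(19(d+1)\) lines of \(\sigma\).

These two bounds and \(L\le\Delta^7\) prove property~5.

\medskip
\textbf{Step 3: shape and regularity.}

For fixed \(y\), the numbers \(t_w=\delta\psi_w(y)/\eta\), \(w\in\sigma\), are
nonnegative and have sum at most \(1\) by Step~2. Thus
\[
F_\sigma(\cdot,y)+\widehat Z(y)=\Bigl(1-\sum_{w\in\sigma}t_w\Bigr)\widehat U+\sum_{w\in\sigma}t_w\widehat U_w
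\]
is convex. In the same way, \(\widehat U(x)-F_\sigma(x,\cdot)\) is a convex
combination of \(\widehat Z\) and the \(\widehat Z_w\). So \(F_\sigma\) is
convex-concave.

Each product \(\phi_w\psi_w\) has a gradient that is bounded by \(CR\) and is
\(CR^3\)-Lipschitz. The product is nonnegative, so its gradient vanishes on its
zero set, and its Hessian vanishes almost everywhere on that set. At most \(19\)
products are nonzero at any point. Property~1 follows.

\medskip
\textbf{Step 4: values on the flat sets.}

Take \(\xi_v=x_v\), \(\zeta_w=y_w\), \(\mu_w=\ell_w-\gamma_w+\delta\) and
\(\nu_v=\alpha_v-\ell_v^*\). Property~2 holds because \(S(v,w)=0\) for \(v\in w\).

Every \(T\) contains a line that misses \(v\), so \(U(x_v)=\alpha_v\). Since \(U\) is
convex and \(U\ge\ell_w\), we get \(U=\ell_w\) and \(U_w=U+\eta\) on
\(\conv\{x_v:v\in w\}\). Next, \(Z(y_w)=\gamma_w\) and \(Z_w(y_w)=\gamma_w-\eta\).
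For \(w'\ne w\) we have \(Z_{w'}(y_w)=\gamma_w\), since \(w\) has a point outside
\(w'\). By \eqref{eq:moreau}, on the set considered in property~3 the product
indexed by \(w\) is within \(C/R\) of \(1\), and every other product is at most
\(C/R\). At most \(19\) products are nonzero, which proves property~3.

Similarly, \(Z=\ell_v^*\) on \(\conv\{y_w:w\ni v\}\), and \(U_w(x_v)=U(x_v)\) when
\(v\notin w\). This gives property~4.

\medskip
\textbf{Step 5: construction for \(d\in\{2,3\}\).}

We treat \(d=2\); for \(d=3\) the last coordinates are ignored. Now \(m=1\), and we
split \(x_v=(\xi_v,\xi_v')\) and \(y_w=(\zeta_w',\zeta_w)\) in \(\R^2\times\R^2\).
Put \(G_\sigma=\max_w(\ell_w+\delta\mathbf 1_{w\in\sigma})\) and
\[
F_\sigma(x,y)=\min_{x',x''\in\R^2}\Bigl\{G_\sigma(x',x'')+\frac{|x-x'|^2}{2\tau}
+\frac\tau2|x''|^2-\langle x'',y\rangle\Bigr\}.
\]
This is convex in \(x\) and concave in \(y\). It equals
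\(\widehat H_\sigma(x,y)-|y|^2/(2\tau)\), where
\(H_\sigma(x,y)=G_\sigma(x,y/\tau)\) is \(R^4\)-Lipschitz. This proves property~1.
Property~5 follows from \((*)\), because all the \(H_\sigma\) are built from the
same \(2L\) affine functions.

Take \(\mu_w(x)=\langle x,\zeta_w'\rangle-\gamma_w+\delta\) and
\(\nu_v(y)=\alpha_v-\langle\xi_v',y\rangle\). Property~2 is again the identity
\(S(v,w)=0\).

For property~3, let \(x=\sum_{v\in w}t_v\xi_v\) be a convex combination and let
\(y=\zeta_w\). The inequality \(G_\sigma\ge\ell_w+\delta\) gives
\(F_\sigma\ge\mu_w(x)-\tau R^2/2\). At \((x',x'')=\sum t_vx_v\) we have
\(G_\sigma=\ell_w+\delta\), and this choice gives
\(F_\sigma\le\mu_w(x)+\tau R^2/2\).

For property~4, let \(x=\xi_v\) and let \(y=\sum_{w\ni v}t_w\zeta_w\) be a convex
combination. The inequality \(G_\sigma\ge\sum t_w\ell_w\) gives
\(F_\sigma\ge\nu_v(y)-\tau R^2/2\). At \((x',x'')=x_v\) we have
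\(G_\sigma=\alpha_v\), and this choice gives \(F_\sigma\le\nu_v(y)+\tau R^2/2\).
\end{proof}

\subsection{Extrapolation lemma}

\begin{lemma}\label{lem:extra}
For every finite nonempty \(P\subset\R^d\) there is a set \(P^*\subset\conv P\) of at
most \(d+2\) points with the following property. If \(u\) is convex on \(\conv P\)
and \(|u|\le\epsilon\) on \(P^*\), then \(u\ge-(2d+3)\epsilon\) on \(P\).
\end{lemma}

\begin{proof}
Let \(j\) be the dimension of the affine hull of \(P\). Choose a \(j\)-simplex of
maximal volume with vertices in \(P\), and let \(P^*\) consist of its vertices and
its barycenter \(o\). By maximality, the barycentric coordinates of any \(x\in P\)
lie in \([-1,1]\). Hence \(x'=o-(x-o)/(j+1)\) has nonnegative barycentric
coordinates, and \(u(x')\le\epsilon\). Since \((j+2)o=x+(j+1)x'\), convexity gives
\(u(x)\ge(j+2)u(o)-(j+1)u(x')\ge-(2j+3)\epsilon\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

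\begin{proof}
\textbf{Step 1: reduction.}

For sparse \(\sigma\), put
\[
f_\sigma(z)=Q(z)+R\,F_\sigma(Rz).
\]
By property~1 of Lemma~\ref{lem:hard}, \(f_\sigma\in\mathcal F_{n^{37}}\) and
\(n^{-37}f_\sigma\in\mathcal L\). Take \(n=\lfloor\kappa^{1/37}\rfloor\) for the
first assertion. For the second, take \(n=\lfloor\varepsilon^{-1/37}\rfloor\) and
rescale the answers and the output of the layer. In both cases we have a layer
that reproduces each \(f_\sigma\) within \(1\), with some parameter
\(\theta(\sigma)\).

Let \(t=\lfloor\Delta^{1/20}\rfloor\). We assume that
\[
(d+2)q\le t\qquad\text{and}\qquad p\le t,
\]
and derive a contradiction. This will give
\(q+p\ge\Delta^{1/20}/(d+2)\ge n^{d/200}\), which proves both assertions.

The \emph{test of a line} \(w\) runs the layer at the inputs \((x,\zeta_w)/R\) with
\(x\in\{\xi_v:v\in w\}^*\), in the notation of Lemma~\ref{lem:extra}. The
\emph{test of a point} \(v\) runs it at \((\xi_v,y)/R\) with
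\(y\in\{\zeta_w:w\ni v\}^*\). All these inputs lie in \(\Omega\), and each test makes
at most \(t\) calls. A test is run \emph{on \(\sigma\)} if it uses the parameter
\(\theta(\sigma)\) and its calls are answered by \(f_\sigma\).

\medskip
\textbf{Step 2: conflicting tests share a site.}

Suppose that \(\theta(\sigma)=\theta(\sigma')\), that \(w\in\sigma\), and that
\(v\in w\) lies on no line of \(\sigma'\). We claim that the test of \(w\) on
\(\sigma\) and the test of \(v\) on \(\sigma'\) use a common site on which
\(f_\sigma\) and \(f_{\sigma'}\) differ.

If not, a single admissible input gives both tests the same answers as before.
For a saddle layer, take \(g=f_\sigma\) at the calls of the first test and
\(g=f_{\sigma'}\) elsewhere. For two primitives, take
\[
A=\chi(y)f_\sigma+(1-\chi(y))f_{\sigma'},\qquad
B=\chi'(x)f_\sigma+(1-\chi'(x))f_{\sigma'}.
\]
Here \(\chi,\chi'\) are continuous with values in \([0,1]\), equal to \(1\) on the
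sites of the first test and to \(0\) on the remaining sites of the second. Then
\(A\) is convex in \(x\) and \(B\) is concave in \(y\).

The output \(u\) of the layer on this input is convex-concave. It is within \(1\)
of \(f_\sigma\) at the inputs of the first test, and within \(1\) of \(f_{\sigma'}\)
at those of the second. At all these inputs \(|Q|\le\frac12\). By properties~3
and~4, Lemma~\ref{lem:extra} applies with \(\epsilon=C\) to the convex functions
\[
x\mapsto u(x/R,\zeta_w/R)-R\mu_w(x),\qquad
y\mapsto R\nu_v(y)-u(\xi_v/R,y/R).
\]
Evaluate the first at \(\xi_v\) and the second at \(\zeta_w\), and add. Property~2
gives \(-R\delta\ge-Cd\). This is false because \(R=n^6\) and \(n\ge d^{C_2}\), and
the claim follows.

\medskip
\textbf{Step 3: heavy sites and bad lines.}

Fix a sparse set \(\sigma'\). For a site \(\mathsf s\), let \(V_{\mathsf s}\) be the
set of points whose test on \(\sigma'\) uses \(\mathsf s\). Then
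\(\sum_{\mathsf s}|V_{\mathsf s}|\le t|V|\). Call \(\mathsf s\) \emph{heavy} if
\(|V_{\mathsf s}|>\Delta^{7/4}\), and \emph{light} otherwise. There are at most
\(t|V|\Delta^{-7/4}\) heavy sites.

Call a line \(w\) \emph{bad} for \(\sigma'\) if
\begin{itemize}
\item at least half of its points lie on lines of \(\sigma'\), or
\item \(|V_{\mathsf s}\cap w|\ge\Delta/(2t)\) for some light site \(\mathsf s\).
\end{itemize}
The lines of \(\sigma'\) cover at most \(k\Delta\) points, and each point is on at
most \(\Delta\) lines. So at most \(2k\Delta\le L/8\) lines are of the first kind.

A line of the second kind contains at least \(\Delta^2/(8t^2)\) ordered pairs of
distinct points lying in a common light \(V_{\mathsf s}\). There are at most
\(\Delta^{7/4}t|V|\) such pairs in all, and each lies on at most one line. The
number of lines of the second kind is therefore at most
\[
8t^3|V|\Delta^{-1/4}\le8\cdot4^m\Delta^{-1/10}L\le L/8 .
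\]
Thus at most \(L/4\) lines are bad for \(\sigma'\).

\medskip
\textbf{Step 4: a short record determines the heavy sites.}

The \emph{record} of \(\sigma'\) consists of \(\theta(\sigma')\), one point of
\(V_{\mathsf s}\) for each heavy site \(\mathsf s\), and the restriction of
\(f_{\sigma'}\) to the site of each successive call made by the tests of these
points. The site of each call is determined by the earlier entries. By
property~5, the restriction to it can then be given by an index of
\(Cd\log\Delta\) bits. The length of the record is at most
\[
p+t|V|\Delta^{-7/4}\cdot Ctd\log\Delta
\le t+C4^md\,(\log\Delta)\,\Delta^{-3/20}\cdot L\Delta^{-3/2}\le k .
\]
After padding to length \(k\), there are at most \(2^k\) records. If \(\sigma\) and
\(\sigma'\) have the same record, the recorded tests proceed identically on both.
In particular \(f_\sigma=f_{\sigma'}\) on every site that is heavy for \(\sigma'\).

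\medskip
\textbf{Step 5: conclusion.}

Let \(\sigma\) and \(\sigma'\) have the same record, and suppose that some
\(w\in\sigma\) is not bad for \(\sigma'\). More than \(\Delta/2\) points of \(w\) lie
on no line of \(\sigma'\). By Steps~2 and~4, each of them belongs to
\(V_{\mathsf s}\) for a light site \(\mathsf s\) used by the test of \(w\) on
\(\sigma\). There are at most \(t\) such sites, and each accounts for fewer than
\(\Delta/(2t)\) points of \(w\). This is impossible.

So every line of \(\sigma\) is bad for \(\sigma'\), and at most
\(\binom{\lfloor L/4\rfloor}{k}\le4^{-k}\binom Lk\) sparse sets share a record.
Counting all sparse sets gives
\[
\frac12\binom Lk\le2^k\,4^{-k}\binom Lk ,
\]
which is false since \(k\ge2\).
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:log}}\label{app:log}

\begin{proof}
Let \(q\ge1\) be the number of calls. Put \(f_0=2Q\), and for \(s\in[-1,1]\) let
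\(z_s=((s,0,\dots,0),0)\). The bump \(b(z)=\frac18(1-|z|^2)_+^2\) has a
\(1\)-Lipschitz gradient. Hence \(\mathcal F_3\) contains \(f_0\) and all the
functions
\[
f_{s,h}(z)=f_0(z)+25h^2\,b\Bigl(\frac{z-z_s}{5h}\Bigr).
\]

\textbf{Step 1: nearby evaluations share a call.}

Let \(h^2\ge\varepsilon\), \([s-h,s+h]\subset[-1,1]\) and \(0<a\le h\). We claim that
the evaluation of \(\Lambda f_{s,h}(z_s)\) shares a call within distance \(5h\) of
\(z_s\) with one of the two evaluations of \(\Lambda f_0(z_{s\pm a})\).

If not, let \(g\) equal \(f_{s,h}\) at the calls of the first evaluation and \(f_0\)
elsewhere. All three evaluations receive the same answers from \(g\) as before.
Therefore
\[
\Lambda g(z_s)>s^2+3h^2-\varepsilon\ge s^2+a^2+\varepsilon
\ge\tfrac12\bigl(\Lambda g(z_{s-a})+\Lambda g(z_{s+a})\bigr),
\]
which contradicts convexity in \(x\).

\medskip
\textbf{Step 2: counting scales.}

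Let \(h_j=(100q)^{-j}\), and let \(J\) be the largest integer with
\(h_J^2\ge\varepsilon\). Divide \([-1,1]\) into intervals of length \(h_{J+1}\), and
let \(G\) be the set of their midpoints. By the calls of \(s'\in G\) we mean those
made in evaluating \(\Lambda f_0(z_{s'})\).

Fix \(1\le j\le J\), and divide \([-1,1]\) into intervals of length \(2h_j\). Each
contains the same number \(n_j\ge200q\) of points of \(G\), placed symmetrically
about its center \(s\). By Step~1, at least \(n_j/2\) of these points \(s'\) make one
of at most \(q\) fixed calls. These calls lie within \(5h_j\) of \(z_s\), and so
within \(6h_j\) of \(z_{s'}\). The number of points \(s'\) for which \(z_{s'}\) is
within \(h_j/(10q)\) of one of these calls is at most
\[
q\Bigl(\frac{n_j}{10q}+1\Bigr)\le\frac{n_j}4 .
\]
Hence at least a quarter of the points \(s'\in G\) make a call whose distance to
\(z_{s'}\) lies in \((h_j/(10q),\,6h_j]\).

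These ranges are disjoint for different \(j\). Averaging over \(G\) gives
\(q\ge J/4\). By the definition of \(J\),
\[
\log(1/\varepsilon)<2(J+1)\log(100q)\le2(4q+1)\log(100q),
\]
and the stated bound follows.
\end{proof}

\end{document}
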